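\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Communication complexity of parallel noiseless quantum channels followed by a joint measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A $\psi$-epistemic model can be converted into a classical simulation of a quantum channel, at a cost set by the mutual information between the quantum state and the ontic state. For qubits sent in parallel and measured projectively one by one, this conversion gives $1.28$ bits per qubit. We determine the optimal cost when $n$ noiseless channels carry an arbitrary product of pure states and the receiver may apply any generalized measurement to all the outputs together. For exact one-way simulation with shared randomness, the minimal average cost per qubit is $2\log_2n+0.7540\ldots+o(1)$ bits as $n\to\infty$. The constant is given in closed form, and we prove the corresponding formula in every dimension. The upper bound comes from an explicit $\psi$-epistemic model. The lower bound holds for every ontological model and does not assume preparation independence.
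\end{abstract}
\maketitle

\textit{Introduction.}---
Montina showed that an ontological model whose ontic state holds a finite amount of information about the quantum state can be turned into a classical protocol with finite communication~\cite{montina}. When many channels are simulated in parallel, the cost per channel equals that mutual information. For the Kochen-Specker model~\cite{ks} it is $1.28$ bits per qubit, below the two bits of the bounded protocols~\cite{toner,rtq}. Optimizing over models gives the asymptotic communication complexity~\cite{mpw}. In higher dimension, de Gois, Santos and Vieira proved that bounded messages suffice for a qutrit but not from dimension four on~\cite{gois}. Castellano, Sekatski and Brunner proved that a finite average cost is always achievable~\cite{csb}.

The parallel simulation of Ref.~\cite{montina} rests on a restriction: each output is measured separately. A receiver who holds $n$ quantum systems can also measure them jointly, and this is known to change the problem. The measurement of Pusey, Barrett and Rudolph (PBR)~\cite{pbr} leads to an exclusion game that needs $\Omega(n)$ classical bits~\cite{pjo}. Closest to our subject, Renner used it to show that, if $n$ separate senders each transmit an $N$-level system, classical alphabets with fewer than $(n^2/4)^{N-1}$ symbols per sender do not suffice~\cite{renner}. That argument does not bound the average cost, and it does not cover one sender who encodes all the states together.

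Here we remove the restriction on the measurement and find the optimal average cost per channel, for every $N$, up to a term that vanishes as $n\to\infty$. The inputs are arbitrary pure product states, the channels are noiseless, and the simulation is exact and one-way. For qubits the cost is $2\log_2n+0.7540\ldots$ bits. The order $\log n$ is suggested by Ref.~\cite{renner}, and the nested partitions of Ref.~\cite{csb} can be adapted to attain it. The additive constant is harder to obtain. An optimal model has to mix ontic states of different resolutions, and we must identify the distribution of the resolution and show that no model can improve on it.

Several ingredients are borrowed. The last stage of our model is the successive refinement of Ref.~\cite{csb}. Bounding communication by state exclusion goes back to Refs.~\cite{pjo,hb}, and we use the dual program of Ref.~\cite{bjop}. Our test measurement is a truncated and randomized relative of the PBR measurement. Lemma 4 below is in the tradition of forbidden-intersection theorems~\cite{fr,kr}, although its proof does not use them.

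We begin with the framework and the statement of the result. We then construct the model, prove the converse, and supply the geometric lemma on which the converse depends. The case of qubits and some open questions close the paper.

\textit{Ontological theories.}---
Fix $N\ge2$ and put $d=N-1$ and $D=nd$. Let $\cal S$ be the set of pure product states $\psi=\psi_1\otimes\dots\otimes\psi_n$ of $n$ systems of dimension $N$, and let $\mu$ be the product of the uniform measures. A measurement is any positive-operator valued measure (POVM) ${\cal M}=\{E_b\}$ on $(\C^N)^{\otimes n}$ with finitely many outcomes. A model consists of a Markov kernel $\rho(dx|\psi)$ into a standard Borel space of ontic states and, for each $\cal M$, measurable response probabilities $P(b|x,{\cal M})$, such that
\be\label{born}
\int P(b|x,{\cal M})\,\rho(dx|\psi)=\langle\psi|E_b|\psi\rangle
\ee
for all $\psi\in\cal S$, $\cal M$ and $b$. No product structure is imposed on $x$. We write $I_{min}$ for the infimum, over all models, of the mutual information $I(X:\Psi)$ with $\Psi$ distributed as $\mu$.

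We shall work in local coordinates. Given $c\in\cal S$, complete each factor $c_i$ to an orthonormal basis $c_i,c_{i1},\dots,c_{id}$. For $z=(z_1,\dots,z_n)\in\C^D$ set
\be
|c,z\rangle=\bigotimes_{i=1}^n\Big(c_i+\sum_{a=1}^dz_{ia}c_{ia}\Big).
\ee
The squared norm of this vector is $\prod_i(1+|z_i|^2)\le e^{|z|^2}$, and we denote the state it represents by $c[z]$. In these coordinates
\be\label{haar}
d\mu=(d!)^n\pi^{-D}\prod_i(1+|z_i|^2)^{-N}\,dz .
\ee
Define $s(c,\psi)^2=\sum_i\tan^2\theta_i$, where $\cos\theta_i=|\langle c_i|\psi_i\rangle|$. Then $s$ is symmetric and $s(c,c[z])=|z|$. For two points with coordinates $z$ and $z'$, direct computation gives $\tan^2\theta_i\le|z_i-z_i'|^2(1+|z_i|^2)/|1+\langle z_i,z_i'\rangle|^2$. Hence
\be\label{flat}
s(c[z],c[z'])\le(1+O(R^2))\,|z-z'|\qquad\text{for }|z|,|z'|\le R\le\tfrac12 .
\ee

Inner products are antilinear in the first argument. The standard Gaussian measure $\gamma$ on $\C^m$ has density $\pi^{-m}e^{-|u|^2}$. For a compact set $T\subset\C^m$, let $H(T)=\E\max_{w\in T}{\rm Re}\langle u,w\rangle$ with $u\sim\gamma$. We need three standard facts~\cite{agm}.
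\begin{itemize}
\item Sudakov's inequality: an $\epsilon$-separated subset of $T$ has at most $\exp(CH(T)^2/\epsilon^2)$ points, with $C$ an absolute constant.
\item Urysohn's inequality: among compact sets of given volume, the ball minimizes $H$.
\item Gaussian concentration: under $\gamma$, a $\Lambda$-Lipschitz real function has variance at most $\Lambda^2$, and it exceeds its median by more than $\Lambda y$ with probability at most $e^{-y^2}$.
\end{itemize}

\textit{Classical simulation of jointly measured channels.}---
Alice knows $\psi$, Bob knows $\cal M$, and they share a random variable $\chi$ independent of both. Alice sends one discrete message, after which Bob must output $b$ with exactly the Born probability. As in Ref.~\cite{montina}, the cost is the entropy of the message given $\chi$, for uniformly distributed $\psi$. Its infimum is ${\cal C}_{min}$. If many independent groups of $n$ channels are simulated together, each group with its own joint measurement, the infimum of the asymptotic cost per group is ${\cal C}^{par}_{min}$. Let
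\be\label{F}
F(r)=D\ln\frac{D^2}{e\,r^2}-n\ln d!,\qquad
\ln r_*=\int_0^1\ln\ln(1+\sqrt y)\,dy .
\ee
Up to lower-order terms, $e^{-F(r)}$ is the measure of an $s$-ball of radius $r/\sqrt D$. We call $r$ the resolution of the ball.

\textbf{Theorem.} \textit{For $n$ noiseless channels of dimension $N=d+1$, with arbitrary pure product inputs and arbitrary joint POVMs, each of $I_{min}$, ${\cal C}^{par}_{min}$ and ${\cal C}_{min}$ equals
\be\label{main}
\frac{F(r_*)+o(D)}{\ln2}
=n\left[d\log_2\frac{d^2n^2}{e\,r_*^2}-\log_2d!+d\cdot o(1)\right]\text{ bits},
\ee
where $o(1)$ tends to zero as $n\to\infty$, uniformly in $N\ge2$. The upper bound is attained by a one-shot protocol whose expected message length is at most (\ref{main}) for every $\psi$.}

Informally, an ontic state of resolution $r$ must avoid every outcome that is impossible for some state in its ball. Such outcomes can have total probability $(e^r-1)^2$, so the resolution must be finer than $r$ with at least this probability. The optimal model makes $(e^r-1)^2$ uniform on $[0,1]$, which explains $r_*$.

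The theorem reduces to a statement about models. The message and $\chi$ together form an ontic state for each group, and mutual information is superadditive for independent inputs. Therefore $I_{min}\le{\cal C}^{par}_{min}\le{\cal C}_{min}$. In the other direction, as in Ref.~\cite{montina}, we use one-shot channel simulation~\cite{harsha,li}. If every $\rho(\cdot|\psi)$ has relative entropy at most $\Delta$ bits with respect to one probability measure $\cal R$, then Bob can sample exactly from $\rho(\cdot|\psi)$, using shared randomness and a prefix-free message of expected length at most $\Delta+2\log_2(\Delta+1)+O(1)$. It thus suffices to build a model with relative entropies at most $F(r_*)+o(D)$ nats, and to prove $I(X:\Psi)\ge F(r_*)-o(D)$ for all models. From now on information is in nats and $n$ is large.

\textit{An optimal $\psi$-epistemic model.}---
Bob may refine his POVM, so let $E_b=|\phi_b\rangle\langle\phi_b|$. For $c\in\cal S$ put
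\be
p_b(c)=|\langle\phi_b|c\rangle|^2,\qquad
\omega_b(c,r)=\max_{|z|\le r/\sqrt D}\big|\langle\phi_b|c,z\rangle-\langle\phi_b|c\rangle\big| .
\ee

\textbf{Lemma 1.} $\sum_b\omega_b(c,r)^2\le(e^r-1)^2$.

\textit{Proof.} Let $\Pi_l$ project onto the product basis vectors that differ from $c$ in exactly $l$ factors. Then $\|\Pi_l|c,z\rangle\|^2\le|z|^{2l}/l!$ and $\sum_b\|\Pi_l\phi_b\|^2=\binom nld^l\le D^l/l!$. Thus $\omega_b\le\sum_{l\ge1}\|\Pi_l\phi_b\|(r/\sqrt D)^l/\sqrt{l!}$, and Minkowski's inequality gives $(\sum_b\omega_b^2)^{1/2}\le\sum_{l\ge1}r^l/l!$. $\square$

We first describe the ontic states. Put $\delta=1/\lceil D^{1/8}\rceil$, $K=1/\delta-5$ and $R=D^{-1/2}$. For $1\le k\le K$ define
\be
(e^{r_k}-1)^2=1-(k+4)\delta,\qquad R_k=r_kR<R,\qquad \sigma_k^2=(1-\delta)R_k^2/D,
\ee
with $r_k>0$. Take nested finite partitions ${\cal P}_0,{\cal P}_1,\dots$ of $\cal S$ such that the cells of ${\cal P}_j$ have $s$-diameter at most $2^{-j}/D$ and $\ln|{\cal P}_j|=O(D(j+\ln D))$. To obtain them, record in each factor the position of the first component of largest modulus, and $j+O(\ln D)$ binary digits of the real and imaginary parts of the ratios of the other components to it. Fix a representative in each cell of ${\cal P}_0$, and let $c$ be the one in the cell of $\psi$.

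Let $z_K,z_{K-1},\dots,z_1$ be a Gaussian random walk in $\C^D$. The starting point $z_K$ and the increments $z_k-z_{k+1}$ are independent, centered and isotropic, with variances $\sigma_K^2$ and $v_k=\sigma_k^2-\sigma_{k+1}^2$ per complex coordinate. Condition the walk on $|z_k|\le R_k$ for all $k$. Before conditioning, $|z_k|^2/\sigma_k^2$ has mean and variance $D$, so this event has probability at least $1-K/(\delta^2D)\ge1/2$. Set $x_k=c[z_k]$. The ontic state consists of a level, drawn independently of $\psi$, and the following data:
\begin{itemize}
\item at the coarse level $k=1,\dots,K$, of probability $\delta$, the list $(x_1,\dots,x_k)$;
\item at the fine level $j=1,2,\dots$, of probability $5\delta2^{-j}$, the cell of ${\cal P}_j$ containing $\psi$.
\end{itemize}

Next we define the responses at the coarse levels. Call $b$ admissible at $(x,k)$ if
\be\label{adm}
\omega_b(x,r_k)\le(1-\delta)\sqrt{p_b(x)}\qquad\text{and}\qquad\omega_b(x,4)\le\delta^{-1}\sqrt{p_b(x)} .
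\ee
Let $\ell_k(b)=(1-\delta)p_b(x_k)$ if $b$ is admissible at $(x_k,k)$, and $\ell_k(b)=0$ otherwise. By Lemma 1,
\be
\sum_b\ell_k(b)\ge(1-\delta)\left[1-\frac{1-(k+4)\delta}{(1-\delta)^2}-e^8\delta^2\right]\ge k\delta .
\ee
Starting from $M_0=0$, we can therefore set $M_k=M_{k-1}+\theta_k(\ell_k-M_{k-1})_+$, with $\theta_k\in(0,1]$ chosen so that $\sum_bM_k(b)=k\delta$. The vector $M_k$ depends only on $\cal M$ and $x_1,\dots,x_k$. At level $k$, Bob outputs $b$ with probability $[M_k(b)-M_{k-1}(b)]/\delta$. Altogether the coarse levels give $b$ the probability
\be
\bar M_0(b)=\E M_K(b)\le\E\max_k\ell_k(b).
\ee
This depends on $\psi$ only through $c$, and $\sum_b\bar M_0(b)=1-5\delta$.

We claim that
\be\label{under}
\bar M_0(b)\le p_b(\psi)\quad\text{for every $\psi$ in the cell of $c$.}
\ee
Suppose $\bar M_0(b)>0$. Then $b$ is admissible at some $(x,k)$ with $s(x,c)\le R_k$. The first condition in (\ref{adm}) gives $p_b(c)\ge e^{-R^2}\delta^2p_b(x)$. By (\ref{flat}), every $c[z]$ with $|z|\le2R$ is within $4R$ of $x$, so the second condition gives $p_b(c[z])\le(1+1/\delta)^2p_b(x)$. Hence the holomorphic polynomial $A(z)=\langle\phi_b|c,z\rangle$ satisfies $|A(z)|\le2\delta^{-2}|A(0)|$ for $|z|\le2R$. Cauchy's estimate yields
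\be\label{cauchy}
|\nabla A(z)|\le2\delta^{-2}|A(0)|/R\qquad\text{for }|z|\le R .
\ee
On a sphere of radius $a$ in $\C^D$, distinct monomials are orthogonal, and so are their gradients. A monomial $z^\alpha$ of degree $l$ obeys $\E|\nabla z^\alpha|^2=l(D+l-1)a^{-2}\E|z^\alpha|^2$. The conditioned law of $z_k$ is unitarily invariant and supported in $|z|\le R$, so
\be
\E|A(z_k)-A(0)|^2\le\frac{R^2}D\,\E|\nabla A(z_k)|^2\le\frac{4\,p_b(c)}{\delta^4D}.
\ee
Now $\sqrt{p_b(x_k)}\le|A(z_k)|\le|A(0)|+(\sum_l|A(z_l)-A(0)|^2)^{1/2}$ for every $k$. Therefore
\be
\bar M_0(b)\le(1-\delta)\big(1+2\delta^{-5/2}D^{-1/2}\big)^2p_b(c)=(1-\delta+o(\delta))\,p_b(c).
\ee
Since $s(c,\psi)\le1/D$, Eq.~(\ref{cauchy}) also gives $p_b(\psi)\ge(1-O(\delta^{-2}D^{-1/2}))p_b(c)=(1-o(\delta))p_b(c)$. This proves (\ref{under}).

The fine levels supply the missing probability, in the manner of Ref.~\cite{csb}. Let $\Lambda_j(b)$ be the infimum of $p_b$ over the cell of ${\cal P}_j$ containing $\psi$. It increases with $j$, and $\bar M_0\le\Lambda_0$ by (\ref{under}). Apply Lemma 1 at a point of this cell with $r=2^{-j}/\sqrt D$. The inequality $(a-\omega)_+^2\ge a^2-2a\omega$ and Cauchy-Schwarz give
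\be
\sum_b\Lambda_j(b)\ge e^{-r^2/D}\,[1-2(e^r-1)]\ge1-5\delta2^{-j}.
\ee
Choose $\bar M_j$ on the segment from $\bar M_{j-1}$ to $\Lambda_j$, with total mass $1-5\delta2^{-j}$. Bob can compute both $\bar M_j$ and $\bar M_{j-1}$ from his cell, and he outputs $b$ with probability $[\bar M_j(b)-\bar M_{j-1}(b)]/(5\delta2^{-j})$. The overall probability of $b$ is $\lim_j\bar M_j(b)\le p_b(\psi)$. Both sides sum to one, so Eq.~(\ref{born}) holds exactly.

It remains to bound the information. The reference measure $\cal R$ gives each level its true probability and is uniform on the cells at a fine level. The fine levels then contribute $O(\delta D\ln D)$ to the relative entropy. At the coarse level $k$, the measure $\cal R$ draws $x_k$ from $\mu$ and successively sets $x_l=x_{l+1}[\zeta_l]$ for $l<k$, with $\zeta_l$ a centered isotropic Gaussian of variance $v_l$. The conditioning costs a factor of at most $2$ in the true density, and the product in (\ref{haar}) lies between $e^{-NR^2}\ge e^{-2}$ and $1$ at each $z_l$. The logarithm of the density ratio is thus at most
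\be
-n\ln d!-D\ln\sigma_k^2-\frac{|z_k|^2}{\sigma_k^2}
+\sum_{l<k}\frac{s(x_l,x_{l+1})^2-|z_l-z_{l+1}|^2}{v_l}+O(K).
\ee
Under the conditioned law, $\E|z_k|^2/\sigma_k^2\ge D-\sqrt{2D}$ and $\E|z_l-z_{l+1}|^2/v_l\le2D$. By (\ref{flat}), the sum over $l$ has expectation at most $O(K)$. So level $k$ has relative entropy at most $F(r_k)+O(\delta D)$. Finally, $\delta\sum_k\ln r_k$ is a Riemann sum for the monotone integrand in (\ref{F}), with error $O(\delta\ln(1/\delta))$. The total relative entropy is therefore at most
\be
F(r_*)+O(D^{7/8}\ln D)
\ee
for every $\psi$, which proves the upper bound.

\textit{Information carried by an arbitrary model.}---
Consider any model with $I(X:\Psi)<\infty$, and let $\rho(dx)$ be the marginal law of $X$. Outside a $\mu$-null set of states, $\rho(dx|\psi)=f(x,\psi)\rho(dx)$ with $f$ jointly measurable. Put $f=0$ on that null set. Then, for every $\psi$ and $\cal M$,
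\be\label{zero}
\langle\psi|E_b|\psi\rangle=0\quad\Longrightarrow\quad P(b|x,{\cal M})f(x,\psi)=0\ \text{ for almost every }x .
\ee
Let $S_x=\{\psi:f(x,\psi)>0\}$. Fix a constant $L\ge1$, and define the local resolution $r_L(x,\psi)\ge0$ by
\be\label{res}
\mu\{\psi'\in S_x:\ s(\psi,\psi')\le L/\sqrt D\}=e^{-F(r_L(x,\psi))}.
\ee
Equation~(\ref{haar}) and $D!\ge(D/e)^D$ show that $r_L\le L$.

\textbf{Lemma 2.} \textit{If $D\ge L^2$, then $I(X:\Psi)\ge\E F(r_L(X,\Psi))-CD/L^2$, with $C$ an absolute constant.}

\textit{Proof.} A list $\psi^1,\dots,\psi^J$ is antidistinguishable if some POVM $\{E_1,\dots,E_J\}$ has $\langle\psi^j|E_j|\psi^j\rangle=0$ for all $j$. These lists form a closed set. For each of them, (\ref{zero}) gives $\prod_jf(x,\psi^j)=0$ for almost every $x$. By Fubini's theorem, for almost every $x$, a sequence drawn independently from $f(x,\cdot)\mu$ almost surely has no antidistinguishable initial segment. It is also almost surely dense in the support of that measure. Fix such an $x$ and such a sequence.

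Semidefinite duality~\cite{bjop} states that
$$\min_{\{E_j\}}\sum_j\langle\psi^j|E_j|\psi^j\rangle=\max\{{\rm tr}\,Z:\ Z\le|\psi^j\rangle\langle\psi^j|\ \text{for all }j\},$$
with $Z$ Hermitian. Each initial segment therefore admits such a $Z$ with positive trace. This $Z$ has exactly one positive eigenvalue, so it is a positive multiple of $|a\rangle\langle a|-W$, where $a$ is a unit vector, $W\ge0$, $Wa=0$ and ${\rm tr}\,W<1$.

Write $\psi^j=\kappa a+w$ with $w\perp a$. We have $\kappa\ne0$ because $\langle a|Z|a\rangle>0$. For $y\perp a$, the vector $y-(\langle w|y\rangle/\bar\kappa)a$ is orthogonal to $\psi^j$, so $Z$ is nonpositive on it. This gives $|\langle w|y\rangle|^2\le\langle y|W|y\rangle$, and hence
\be
|\psi^j\rangle\langle\psi^j|\le G:=2|a\rangle\langle a|+2W,\qquad{\rm tr}\,G\le4 .
\ee
By compactness, one $G\ge0$ of trace at most $4$ works for the whole sequence, and thus for almost every $\psi\in S_x$.

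The set $T$ of unit vectors with $|\psi\rangle\langle\psi|\le G$ has $H(T)\le\sqrt{{\rm tr}\,G}\le2$. By Sudakov's inequality it is covered by at most $e^{CD/L^2}$ balls of radius $L/(4\sqrt D)$. Two product vectors at distance $h\le1/2$ satisfy $1+s^2\le|\langle\psi|\psi'\rangle|^{-2}\le1/(1-h^2)$, so $s\le2h$. Up to a null set, $S_x$ is therefore partitioned into at most $e^{CD/L^2}$ Borel pieces $S^j$ of $s$-diameter at most $L/\sqrt D$. With $\pi_j=\int_{S^j}f\,d\mu$, the log-sum inequality gives
\be
\int f\ln f\,d\mu\ge\sum_j\pi_j\ln\frac{\pi_j}{\mu(S^j)}\ge-\frac{CD}{L^2}-\sum_j\pi_j\ln\mu(S^j).
\ee
For $\psi\in S^j$ we have $-\ln\mu(S^j)\ge F(r_L(x,\psi))$. Averaging over $x$ completes the proof. $\square$

The next lemma constrains the whole distribution of the resolution.

\textbf{Lemma 3.} \textit{Fix $L\ge1$, $0<t<1$ and $r>\ln(1+t)$. For almost every $\psi$,
\be
\rho\big(\{x:r_L(x,\psi)\ge r\}\,\big|\,\psi\big)\le1-t^2+o(1)
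\ee
as $n\to\infty$, uniformly in $N$, in $\psi$ and in the model.}

The lower bound follows from these two lemmas. Take any sequence of dimensions and models with $n\to\infty$, and let $U$ be uniform on $[0,1]$. Letting $t$ increase to $\min(1,e^r-1)$ in Lemma 3 gives
$$\limsup\Pr(r_L\ge r)\le\Pr(\ln(1+\sqrt U)\ge r)\qquad\text{for every }r>0.$$
For $0<a<L$ we have $\E\ln r_L\le\ln a+\int_a^L\Pr(r_L\ge r)\,dr/r$. The reverse Fatou lemma, followed by $a\to0$, gives $\limsup\E\ln r_L\le\ln r_*$. By Lemma 2,
\be
\liminf\frac{I(X:\Psi)-F(r_*)}D\ge-\frac C{L^2},
\ee
and $L$ is arbitrary.

To prove Lemma 3, we construct a measurement whose outcomes, with total probability about $t^2$, are unavailable to almost all coarse ontic states. Use coordinates centered at $\psi$, rescaled as $w=Dz$. Split the $D$ coordinates into blocks $0,\dots,7$. Blocks $1,\dots,7$ have $m=\lfloor\beta D\rfloor$ coordinates each, where $\beta>0$ is a small constant. Superscripts denote the restriction of a vector to a block. For $u\in\C^D$, let $y_i=\sum_a\bar u_{ia}w_{ia}/D$, the sum running over those coordinates of system $i$ that lie in block $0$. With $e_l$ the elementary symmetric polynomials and $\nu=\lceil\ln D\rceil$, define
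\be\label{Phi}
\Phi(u,w)=t-\sum_{l=1}^\nu e_l(y_1,\dots,y_n)-\frac1D\sum_{j=1}^7\lambda_j\langle u^j,w^j\rangle ,
\ee
where $\lambda_j=D^{-(j-1)/5}$ for $1\le j\le5$, $\lambda_6=D^{-3/5}$ and $\lambda_7=1$. The following lemma is proved in the next section.

\textbf{Lemma 4.} \textit{Fix $L$, $t$ and $r$ as in Lemma 3. Let $\beta$ be small enough and then $n$ large enough, both independently of $N$. If a Borel set $S\subset\{|w|\le L\sqrt D\}$ has volume at least $(\pi er^2)^D$, and a Borel set $B\subset\C^D$ has $\gamma(B)\ge e^{-D^{1/10}}$, then $\Phi(u,w)=0$ for some $u\in B$ and $w\in S$.}

\textit{Proof of Lemma 3.} Fix $\psi$ outside the exceptional null set, and put $\tilde S_x=\{w:|w|\le L\sqrt D,\ \psi[w/D]\in S_x\}$. Single out one coordinate $*$ of block $7$. For $u_*\ne0$, the equation $\Phi=0$ determines $w_*$ as a smooth function of $u$ and of the remaining coordinates $w^-$. Let $B_x$ consist of the $u$ with $u_*\neq0$ for which this solution lies in $\tilde S_x$ only for a null set of $w^-$. The condition $u\in B_x$ is jointly measurable in $x$ and $u$. We claim that
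\be\label{few}
r_L(x,\psi)\ge r\quad\Longrightarrow\quad\gamma(B_x)<e^{-D^{1/10}} .
\ee

Suppose not. By (\ref{haar}) and (\ref{res}), $\tilde S_x$ has volume at least $(\pi er^2)^D$. Apply Lemma 4 to the Lebesgue density points of $B_x$ and of $\tilde S_x$, omitting the points with $w_*=0$. We obtain a zero $(u,w)$ of $\Phi$ with $u_*w_*\ne0$. Near it, $\{\Phi=0\}$ is a smooth manifold whose projections to $u$ and to $w$ are both submersions. A submersion is locally a coordinate projection, so the preimages of $B_x$ and of $\tilde S_x$ both have density one at this zero. They therefore meet in a set of positive measure. In the coordinates $(u,w^-)$, this contradicts the definition of $B_x$ by Fubini's theorem. This proves (\ref{few}).

Each monomial of $\Phi$ contains at most one coordinate of $w$ from each system. Hence $\Phi(u,w)=\langle\phi_u|\psi,w/D\rangle$ for a vector $\phi_u$. Its nonzero components in the product basis are distinct squarefree monomials in $u$, of degree at most $\nu$, with coefficients of modulus at most $1$. There are at most $(D+1)^\nu$ of them. For $u\sim\gamma$ it follows that
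\be
\E|\phi_u\rangle\langle\phi_u|\le\mathbb I,\qquad\E\|\phi_u\|^4\le2^\nu(D+1)^{2\nu}=e^{O(\ln^2D)} .
\ee

Draw $J=\lceil\exp(\ln^3D)\rceil$ independent vectors $u_1,\dots,u_J$ from $\gamma$. By Chebyshev's inequality in the Hilbert-Schmidt norm, with probability $1-o(1)$ the operators
\be
E_b=\frac{|\phi_{u_b}\rangle\langle\phi_{u_b}|}{(1+1/D)J},\qquad b=1,\dots,J,
\ee
have sum at most $\mathbb I$, and one more element completes them to a POVM $\cal M$. Call $x$ exceptional if $r_L(x,\psi)\ge r$ and some $u_b$ lies in $B_x$. By (\ref{few}), the $\rho(\cdot|\psi)$-probability of the exceptional states has mean at most $Je^{-D^{1/10}}=o(1)$. We can thus fix vectors $u_b$, all with nonzero $*$ coordinate, for which $\cal M$ is a POVM and this probability is $o(1)$.

Integrating (\ref{zero}) over the zero set of $\Phi(u_b,\cdot)$ shows that, for almost every $x$, $P(b|x,{\cal M})>0$ implies $u_b\in B_x$. So the outcomes $1,\dots,J$ arise only from states that are exceptional or have $r_L<r$. Since $\Phi(u,0)=t$, their total probability at $\psi$ is $t^2/(1+1/D)$. This proves Lemma 3. $\square$

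\textit{Zeros of the random amplitude.}---
The set $S$ in Lemma 4 need not be connected, so continuity cannot provide an exact zero. We first show that an inner product can be steered close to a prescribed value.

\textbf{Lemma 5.} \textit{Fix $L'>0$ and $0<a'<a$, and let $m$ be large. Let $S\subset\{w\in\C^m:|w|\le L'\sqrt m\}$ be a Borel set of volume at least $(\pi ea^2)^m$, and let $B$ be a Borel set with $\gamma(B)\ge e^{-\sqrt m}$. For every $\zeta\in\C$ with $|\zeta|\le a'm$, there are $u\in B$ and $w\in S$ with $|\langle u,w\rangle-\zeta|=O(m^{3/4})$.}

\textit{Proof.} Replace $S$ by a compact subset with at least half its volume. Let $h(v)=\max_{w\in S}{\rm Re}\langle v,w\rangle$, and let $w(v)$ be a Borel choice of maximizer. For $v\sim\gamma$, Urysohn's inequality gives $(a-o(1))m\le H\le L'm$, where $H=\E h(v)$. The variance of $h(v)$ is $O(m)$.

Put $\theta=m^{-1/4}$. With probability at least $0.9$, the three numbers $h(v)$ and $h(e^{\pm i\theta}v)$ are within $O(\sqrt m)$ of $H$. Since
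\be
h(e^{\pm i\theta}v)\ge h(v)\cos\theta\pm{\rm Im}\langle v,w(v)\rangle\sin\theta ,
\ee
on that event $\langle v,w(v)\rangle=H+O(m^{3/4})$.

Let $\kappa=\zeta/H$, so that $|\kappa|\le1$, and let $v'\sim\gamma$ be independent of $v$. Then $u=\bar\kappa v+\sqrt{1-|\kappa|^2}\,v'$ has law $\gamma$. With probability at least $0.9$ we have $\langle v',w(v)\rangle=O(\sqrt m)$. Hence $\langle u,w(v)\rangle=\zeta+O(m^{3/4})$ with probability at least $0.8$.

The function $u\mapsto\min_{w\in S}|\langle u,w\rangle-\zeta|$ thus has median $O(m^{3/4})$, and it is $L'\sqrt m$-Lipschitz. It exceeds its median by more than $2L'm^{3/4}$ with probability at most $e^{-4\sqrt m}<\gamma(B)$. It is therefore $O(m^{3/4})$ at some point of $B$. $\square$

\textit{Proof of Lemma 4.} We argue along any sequence of instances with $n\to\infty$. Implied constants may depend on $L$, $t$, $r$ and $\beta$. Within a block or a union of blocks, call a set \emph{large} if its volume is at least $e^{-O(D)}$, and \emph{likely} if its Gaussian measure is at least $e^{-O(D^{1/10})}$.

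We repeatedly use the following slicing principle. If a subset of $X\times Y$ has measure at least $\alpha$, then the points of $X$ whose section has measure at least $\alpha/(2|X|)$ form a set of measure at least $\alpha/(2|Y|)$. All the $w$ lie in the ball of radius $L\sqrt D$, which has volume $e^{O(D)}$ in any of our coordinate spaces. So, in a large set, the values of one block that have large sections form a large set. The same holds for likely sets. We slice only a fixed number of times. Let $V\le(\pi eL^2D/m)^m$ be the volume of this ball in $\C^m$, and put $m'=\lfloor m/2\rfloor$ and $\eta=D^{-1/2}$.

\emph{Step 1: block 7 widens the target.} The values of $w^7$ whose section in $S$ has volume at least ${\rm vol}(S)/(2V)$ form a large set. The points of the ball within distance $1$ of a subspace of dimension at most $m'$ have volume at most $e^{O(D)}/(m-m')!$, which is not large. We can therefore choose such values $w_1,\dots,w_{m'}$, each at distance at least $1$ from the span of its predecessors.

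Remove from $B$ the vectors that violate one of the conditions
\be\label{trim}
|u|^2\le2D,\qquad\max_{i\le n}\sum_a|u_{ia}|^2\le2d+2\sqrt D,\qquad\max_{j\le m'}|\langle u^7,w_j\rangle|\le D^{3/4}.
\ee
By Chernoff bounds they have Gaussian measure $e^{-\Omega(\sqrt D)}$. Pass to a compact subset of what remains, which we still call $B$ and which is still likely.

Write $u=(u',u^7)$. For each $u'$ whose section $B_{u'}$ is likely, put
$$Y_j(u')=\{\langle u^7,w_j\rangle:u^7\in B_{u'}\}.$$
We claim that there are an index $j$ and a closed unit square $Q$ of the integer grid such that $Q\setminus Y_j(u')$ has area at most $\eta$.

Suppose not, and let $u^7\sim\gamma$. Given the preceding inner products, $\langle u^7,w_j\rangle$ is a circular Gaussian of variance $\sigma^2\ge1$. At least $\pi\sigma^2$ grid squares lie within $3\sigma$ of its mean, and on them its density is at least $e^{-9}/(\pi\sigma^2)$. So it misses $Y_j(u')$ with conditional probability at least $e^{-9}\eta$. Then $\gamma(B_{u'})\le(1-e^{-9}\eta)^{m'}=e^{-\Omega(\sqrt D)}$, which is a contradiction.

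By (\ref{trim}), the center $\xi$ of $Q$ is $O(D^{3/4})$, so only polynomially many pairs $(j,Q)$ occur. One pair works for a likely set $B'$ of vectors $u'$. This set can be taken to be Borel because $B$ is compact. Fix $w^7=w_j$, let $S'$ be the corresponding section of $S$, and write $Y=Y_j$. It now suffices to find $u'\in B'$ and $w'\in S'$ with
\be\label{goal}
D\Big[t-\sum_{l=1}^\nu e_l(y)\Big]-\sum_{j=1}^6\lambda_j\langle u^j,w^j\rangle\in Y(u').
\ee

\emph{Step 2: block 0 cancels the constant term.} By (\ref{trim}) and Cauchy-Schwarz, $\sum_i|y_i|\le\sqrt2L$ and $\sum_i|y_i|^2\le(2d+2\sqrt D)L^2/D=o(1)$. Since $\nu\to\infty$, we have uniformly
\be
1+\sum_{l=1}^\nu e_l(y)=\prod_i(1+y_i)+o(1)=\exp\big(\langle u^0,w^0\rangle/D\big)+o(1).
\ee
The values of $w^0$ with large sections in $S'$ have volume at least $(\pi er^2)^D/(4V^7)$. Fix $a'$ and $a$ with $\ln(1+t)<a'<a<r$, and let $m_0=D-7m$. As $\beta\to0$, the upper bound on $D^{-1}\ln V$ tends to $0$ and $m_0/D$ tends to $1$. For $\beta$ small enough, the volume above is therefore at least $(\pi ea^2)^{m_0}$, and $D\ln(1+t)\le a'm_0$.

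Lemma 5, with $\zeta=D\ln(1+t)$, gives $u^0$ and $w^0$ that have likely and large sections and satisfy $t-\sum_le_l(y)=o(1)$. Fix them. The residual
$$\tau_0=D\Big[t-\sum_le_l(y)\Big]-\xi$$
is $o(D)$.

\emph{Step 3: blocks 1 to 5 reduce the residual.} For $j=1,\dots,5$ in turn, slice the current sections along block $j$ and apply Lemma 5 with $\zeta=\tau_{j-1}/\lambda_j$. A large set satisfies its volume hypothesis for some constant $a>0$, so it is enough that $\zeta=o(D)$. We obtain $u^j$ and $w^j$, with likely and large sections, such that
\be
\tau_j=\tau_{j-1}-\lambda_j\langle u^j,w^j\rangle=O(\lambda_jD^{3/4}).
\ee
The first target is $o(D)$ by Step 2, and each later one is $O(D^{19/20})$. At the end $\tau_5=O(D^{-1/20})$, so $|\tau_5|\le1/4$.

\emph{Step 4: block 6 hits the target exactly.} We are left with a large set $S_6$ and a likely set $B_6$ in $\C^m$. For each $u\in B_6$, the corresponding set $Y(u)$ covers $Q$ up to area $\eta$. If (\ref{goal}) has no solution, then
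\be\label{miss}
\xi+\tau_5-\lambda_6\langle u,w\rangle\notin Y(u)\qquad\text{for all }u\in B_6,\ w\in S_6 .
\ee

Draw $u_1,\dots,u_{m'}$ independently from $\gamma$ conditioned on $B_6$. Conditioning multiplies the probabilities of each draw by at most $e^{O(D^{1/10})}$. For fixed $w\in S_6$, the inequality $\lambda_6|\langle u_j,w\rangle|\le1/4$ thus fails with probability $e^{-\Omega(D^{1/5})}$. Likewise, $u_j$ lies within $\sqrt m/2$ of the span of its predecessors with probability $e^{-\Omega(D)}$. Hence there is a choice of the $u_j$ with Gram determinant at least $(m/4)^{m'}$, for which at least half the volume of $S_6$ satisfies all $m'$ inequalities.

For $w$ in this half, the point in (\ref{miss}) with $u=u_j$ lies in $Q\setminus Y(u_j)$. So each $\langle u_j,w\rangle$ is confined to a set of area at most $\eta/\lambda_6^2=D^{7/10}$. On the span of the $u_j$, the map $w\mapsto(\langle u_j,w\rangle)_j$ has real Jacobian equal to the Gram determinant. The component of $w$ orthogonal to that span lies in a ball of volume $e^{O(D)}$. Therefore
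\be
\tfrac12{\rm vol}(S_6)\le\big(4D^{7/10}/m\big)^{m'}e^{O(D)}=e^{-\Omega(D\ln D)},
\ee
although $S_6$ is large. This contradiction proves Lemma 4, and with it the theorem. $\square$

\textit{Application.}---
The substitution $y=(e^r-1)^2$ in (\ref{F}), followed by an integration by parts, gives
\be
\ln r_*=\ln\ln2-\sum_{k\ge2}\frac{(2^k-2)(\ln2)^k}{k\cdot k!}\simeq-0.76133 .
\ee
Suppose that a long sequence of pure qubit states is sent, and that Bob may measure it jointly in groups of $n$. The optimal amortized cost per qubit is then
\be
\frac{{\cal C}^{par}_{min}}n=2\log_2n+\log_2\frac1{e\,r_*^2}+o(1)=2\log_2n+0.7540\ldots+o(1)\ \text{bits}.
\ee
A single group can be simulated at the same cost per qubit, to this accuracy. The lower bound also applies to the average total communication of $n$ separate senders, the setting of Ref.~\cite{renner}, since one sender can imitate them all.

The same formula has a foundational reading. Completely $\psi$-epistemic models of $n$ separately prepared systems exist for every $n$, in the sense that their mutual information is finite. However, any family of models that reproduces all joint measurements holds at least $2(N-1)\log_2n-O(1)$ bits per system, for fixed $N$. This conclusion needs neither the preparation independence of Ref.~\cite{pbr} nor the equipartition property proposed in its place in Ref.~\cite{review}.

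\textit{Conclusion.}---
We have extended the parallel simulation of noiseless quantum channels from separate to arbitrary joint measurements, for pure product inputs in any dimension, and we have proved a matching converse. The average cost per channel is determined up to an error that vanishes with the number of jointly measured systems. Its constant term comes from a universal constraint on the distribution of the resolution of the ontic state, which our model saturates asymptotically.

The theorem is asymptotic and does not give the exact cost for a fixed small $n$. Its lower bound uses exact zeros of the Born rule, general POVMs and one-way communication. It would be interesting to know how the cost changes for noisy channels, for interactive protocols, and for projective measurements without an ancilla. We also leave open whether separate senders can attain the same additive constant.

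\end{document}
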